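# A Dirichlet Problem with a Nonresonant Primitive and No Solution

Claude

*Autonomous unpublished manuscript*

Let $f(x,t)$ grow at most linearly in $t$, and let $F$ be its primitive. If $2F(x,t)/t^2$ eventually stays in a compact interval strictly between two consecutive Dirichlet eigenvalues, then linking supplies Cerami sequences for $-\Delta u=f(x,u)$. Schechter converts these into a solution by means of a nonquadraticity condition. We show that this condition cannot be omitted in any dimension $n\ge2$. On suitable domains, among them certain boxes and ellipses, we construct a smooth $x$-dependent $f$, globally Lipschitz in $t$, for which there is no solution. The quotient $2F/t^2$ is confined to an arbitrarily small fraction of the spectral gap, around its midpoint. We also prove that the condition can be omitted for the Dirichlet problem on an interval.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded domain with distinct Dirichlet eigenvalues $\lambda_0<\lambda_1<\cdots$. We study

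$$-\Delta u=f(x,u),\qquad u\in H^1_0(\Omega),\tag{1.1}$$

where $f$ is a Carathéodory function satisfying

$$|f(x,t)|\le C|t|+W(x),\qquad W\in L^2(\Omega).\tag{1.2}$$

Write $\|u\|=\|\nabla u\|_2$ and

$$F(x,t)=\int_0^tf(x,s)\,ds,\qquad H=2F-tf,\qquad G(u)=\|u\|^2-2\int_\Omega F(x,u)\,dx.$$

We call the primitive *nonresonant* if, for some $W_1\in L^1(\Omega)$,

$$at^2-W_1(x)\le 2F(x,t)\le bt^2+W_1(x),\qquad \lambda_\ell<a\le b<\lambda_{\ell+1}.\tag{1.3}$$

Let $N$ be the sum of the eigenspaces of $\lambda_0,\dots,\lambda_\ell$, and let $M=N^\perp$. Then (1.3) gives, for some $c>0$,

$$G(v)\le -c\|v\|^2+C\quad(v\in N),\qquad G(w)\ge c\|w\|^2-C\quad(w\in M).\tag{1.4}$$

Schechter's linking theorem [1, Theorem 2.2] therefore yields a sequence such that

$$G(u_k)\ \text{converges},\qquad G'(u_k)/\psi(\|u_k\|)\to0.\tag{1.5}$$

Here $\psi$ may be any positive, nonincreasing, locally Lipschitz function with divergent integral. The choice $\psi(r)=1/(1+r)$ gives a Cerami sequence. To pass from (1.5) to a solution, Theorems 6.3 and 6.4 of [1] assume, for one choice of sign, that

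$$\pm H(x,t)\ge -W_1(x),\qquad \pm H(x,t)\to\infty\quad\text{a.e. as }|t|\to\infty.\tag{1.6}$$

Those theorems also allow resonance, where some extra condition is to be expected. We ask whether one is still needed under (1.3).

Below the first eigenvalue, a bound on $F$ is enough, as Hammerstein showed [2]. Between eigenvalues, the results known to us require more. Dolph [3] imposes conditions on $f/t$, or supplements the bounds on $F$ by a further hypothesis. Costa and Oliveira [4] use bounds on $F$, but keep $f/t$ asymptotically in $[\lambda_\ell,\lambda_{\ell+1}]$. Conditions of type (1.6) go back to Costa and Magalhães [5]. For ordinary differential equations, Fonda [6] treats periodic problems with $f=g(t)+h(x)$ from the asymptotics of the primitive, and Sfecci [7] treats double resonance under Landesman–Lazer conditions. For obstructions to solvability at exact resonance with a double eigenvalue, see Korman [8]. We know of no earlier result that decides whether (1.2) and (1.3) suffice.

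We prove that they suffice when $n=1$, and that they do not suffice in general when $n\ge2$. The results are stated in Sections 2 and 3. The counterexample occupies Sections 4–6, and the existence theorems are proved in Section 7.

## 2. Nonexistence

Let $n\ge2$, and suppose that the bounded domain $\Omega$ has a Dirichlet eigenvalue of multiplicity exactly two. Let $T_j\to I$ be invertible linear maps, and put $\Omega_j=T_j\Omega$. Exactly two eigenvalues of $\Omega_j$, counted with multiplicity, converge to the double one. We write them as $\lambda\pm\varepsilon$, suppressing the index $j$. We say that the eigenvalue *splits* if $\varepsilon>0$ for all large $j$.

**Theorem 2.1.** *Suppose that the double eigenvalue splits, and let $0<\eta<1$. There is a constant $L$ such that, for every large $j$, some $f\in C^\infty(\mathbb R^n\times\mathbb R)$ satisfies*

$$|f_t(x,t)-\lambda|\le L\varepsilon,\qquad |2F(x,t)-\lambda t^2|\le\eta\varepsilon t^2+C,\tag{2.1}$$

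*while $-\Delta u=f(x,u)$ has no weak solution in $H^1_0(\Omega_j)$.*

**Corollary 2.2.** *For every $n\ge2$ there are a box in $\mathbb R^n$ and a smooth $f$ satisfying (1.2) and (1.3), with $\ell=1$, such that (1.1) has no solution. When $n=2$, the domain may also be taken to be an ellipse.*

*Proof.* Let $T_j$ multiply $x_1$ by $1+1/j$. The second eigenvalue of $(0,\pi)^2\times(0,\pi/2)^{n-2}$ is double, and the explicit formula for the eigenvalues shows that it splits.

For the disk, the second eigenspace is spanned by $R(r)\cos\phi$ and $R(r)\sin\phi$. Their integrals $\int|\partial_1u|^2$ differ by $\frac\pi2\int(R'+R/r)^2r\,dr>0$. Hence the eigenvalue splits to first order. ∎

*Remark 2.3.* These examples satisfy the hypotheses of [1, Theorems 6.3 and 6.4], with $a_1=\lambda_\ell$ and $a_2=\lambda_{\ell+1}$, apart from (1.6). They have sequences (1.5) for every admissible $\psi$. All such sequences tend to infinity, since a bounded subsequence would lead to a solution. Thus no choice of weight can take the place of (1.6).

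*Remark 2.4.* Our $f$ depends on $x$, and the domain is close to one with a double eigenvalue. For $n\ge2$ we do not decide the question for $f=g(t)+h(x)$, or under the stronger assumption that $2F/t^2$ converges.

## 3. Weaker conditions that suffice

In one dimension, the geometry alone produces a solution.

**Theorem 3.1.** *Let $\Omega=(0,\pi)$, and assume (1.2). Suppose that (1.4) holds for some decomposition $H^1_0=N\oplus M$ into closed subspaces with $\dim N<\infty$. Then (1.1) has a solution. In particular, (1.2) and (1.3) suffice.*

In every dimension, a standard rescaling argument allows (1.6) to be relaxed to a one-sided bound of quadratic order.

**Proposition 3.2.** *Let $\lambda-\varepsilon<\lambda+\varepsilon$ be consecutive eigenvalues, and let $0\le\eta<1$ and $L,\nu\ge0$. Suppose that, for one choice of sign,*

$$|f-\lambda t|\le L\varepsilon|t|+W,\qquad |2F-\lambda t^2|\le\eta\varepsilon t^2+W_1,\qquad \pm H\ge-\nu\varepsilon t^2-W_1,$$

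*where $W\in L^2$ and $W_1\in L^1$. If $2\nu(L+\eta)<(1-\eta)^2$, then (1.1) has a solution.*

The functions of Theorem 2.1 satisfy $|H|\le(L+1)\varepsilon t^2+C$. So $\varepsilon t^2$ is the exact order at which a bound on $H$ ceases to guarantee a solution.

## 4. A function of two variables

Near a double eigenvalue, (1.1) reduces to finding critical points of a perturbation of $sw$ in the plane of $y=(s,w)$. We first construct a perturbation that has none. It is modelled on Broughton's polynomial [9], whose saddle point lies at infinity. We make the channel leading to infinity oscillate. This will allow us to realize the perturbation with a small primitive.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ near $(-\infty,0]$ and to $1$ near $[1,\infty)$. Fix $z_0\in(0,1)$ and a smooth $g$ such that

$$g(z)=z^3\ \ (|z|\le z_0),\qquad g(z)=z\ \ (|z|\ge1),\qquad g'(z)>0\ \ (z\ne0).$$

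**Lemma 4.1.** *There is a smooth function $Z(\zeta,\sigma)$ with $\inf Z_\zeta>0$ such that:*

(a) *$Z=\zeta$ if $|\zeta|\ge1$ or $\sigma\le-1$;*

(b) *for $\sigma\ge0$, $Z$ is $2\pi$-periodic in $\sigma$, and $Y:=g(Z)-\zeta$ has mean zero in $\sigma$;*

(c) *the zero $\zeta_0(\sigma)$ of $Z(\cdot,\sigma)$ is not constant on $\sigma\ge0$.*

*Proof.* Take $b\in C_0^\infty(-1,1)$ with $|b'|<1$ and $b(0)\ne0$. Put $Z_0=\zeta+b(\zeta)\sin\sigma$, and let $\bar g(\zeta)$ be the mean of $g(Z_0)$ in $\sigma$. There is no $\zeta$ for which $Z_0(\zeta,\cdot)$ vanishes identically, so $\bar g'>0$. Also $\bar g(\zeta)=\zeta$ for $|\zeta|\ge1$. The function

$$Z=\zeta+\chi(\sigma+1)\big[Z_0(\bar g^{-1}(\zeta),\sigma)-\zeta\big]$$

has the stated properties. ∎

Choose a smooth $K>0$ with $-1\le K'<0$, such that $K(s)=-s$ for $s\le-2$ and $K(s)=e^{-s}$ for $s\ge2$. Put $\mu(s)=s+K(s)$. For $0\le\delta\le1/4$ and $s>-3$, define

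$$\omega=1+\delta s,\qquad \sigma=\delta^{-1}\log\omega,\qquad \zeta=w/\omega,\tag{4.1}$$

with $\sigma=s$ when $\delta=0$. A dot will denote $d/d\sigma=\omega\,d/ds$. Our model is

$$\Phi_\delta(s,w)=\omega\big[\mu(s)g(Z)-K(s)Z\big],\qquad Z=Z(\zeta,\sigma).\tag{4.2}$$

It equals $sw$ when $s\le-2$ or $|\zeta|\ge1$, and we extend it by $sw$ to the whole plane. Put

$$\Sigma=\{s\ge1,\ |w|\le\omega\},\qquad \gamma(s)=\omega\zeta_0(\sigma),\qquad y(s)=(s,\gamma(s)).$$

For $E\in C^1(\mathbb R^2)$ of class $C^4$ on $\Sigma$, let

$$|E|_\delta=\sup_{\mathbb R^2}\frac{|\nabla E|}{1+|y|}+\max_{2\le i\le4}\ \sup_\Sigma\frac{\omega^{i-1}|\nabla^iE|}{s}.\tag{4.3}$$

**Lemma 4.2.** *There is a $\kappa_0>0$ such that the following holds for all small $\delta$. If $|E|_\delta\le\kappa_0$ and*

$$\nabla E(y(s))=0,\qquad E_{ww}(y(s))=0\qquad(s\ge2),\tag{4.4}$$

*then $\Phi_\delta+E$ has no critical point.*

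*Proof.* Let $B(s,z)=\mu(s)g(z)-K(s)z$. Then $B_s=\mu'g(z)-K'z$ vanishes only at $z=0$, where $B_z=-K\ne0$. Hence $\Phi_0$ has no critical point.

Let $U=\{s\ge2,\ |Z|\le z_0\}\subset\Sigma$. We claim that $|\nabla\Phi_\delta|\ge c(1+|y|)$ outside $U$, uniformly for small $\delta$. This is clear if $s\le-2$ or $|\zeta|\ge1$. If $s$ is large, $|\zeta|\le1$ and $|Z|\ge z_0$, then

$$\partial_w\Phi_\delta=(\mu g'(Z)-K)Z_\zeta\ge cs.$$

The remaining set is bounded, and there $\Phi_\delta\to\Phi_0$ in $C^1$. This proves the claim. For small $\kappa_0$ it excludes critical points outside $U$.

In $U$ use the coordinates $(\sigma,z)$, where $z=Z$, and let $X=\partial_\sigma+\frac12z\partial_z$. For $z\ne0$,

$$\frac{X\Phi_\delta}{z}=\omega K\Big(\omega-\delta-\frac12\Big)+\Big(\omega(\omega\mu)'+\frac32\omega\mu\Big)z^2\ \ge\ s\omega z^2.$$

The derivatives of $(s,w)$ with respect to $(\sigma,z)$ are $O(\omega)$. Hence the derivatives of $E$ of orders one to four in these coordinates are bounded by $C\kappa_0s\omega$. By (4.4), $E_\sigma=E_z=E_{zz}=0$ on $z=0$. Taylor's formula now gives $|XE|\le C\kappa_0s\omega|z|^3$.

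So $X(\Phi_\delta+E)\ne0$ for $z\ne0$, provided $\kappa_0$ is small. On $z=0$ we have $\partial_z(\Phi_\delta+E)=-\omega K\ne0$. ∎

## 5. Plane waves

We now approximate $\Pi_\delta:=\Phi_\delta-sw$ by superpositions of plane waves (cf. [10]),

$$\mathcal RP(s,w)=\int P(\theta,s+\theta w)\,d\theta.$$

The essential feature is the factor $\delta$ in (5.1). It comes from the mean value property in Lemma 4.1(b).

**Lemma 5.1.** *For each $\kappa>0$ there are $\Lambda\ge1$ and $C_\kappa$ with the following property. For every small $\delta>0$ there is a real $P\in C^\infty(\mathbb R^2)$, vanishing for $|\theta|\ge\Lambda$, such that*

$$|P(\theta,t)|\le C_\kappa(1+|t|+\delta t^2),\tag{5.1}$$

$$|\partial_t^iP(\theta,t)|\le C_{i,\kappa,\delta}(1+|t|)^{2-i}\quad(i\ge0),\tag{5.2}$$

$$|\Pi_\delta-\mathcal RP|_\delta\le\kappa.\tag{5.3}$$

*Proof.* For $s\ge2$,

$$\Pi_\delta=s\omega\,Y(\zeta,\sigma)+\omega e^{-s}(g(Z)-Z).\tag{5.4}$$

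Truncate the Fourier series of $Y$ in $\sigma$, and then cut off the Fourier transforms of its coefficients. Since $Y$ has mean zero, it can be approximated as closely as we wish, uniformly with four derivatives, by a real function

$$\widetilde Y=\sum_{0<|k|\le k_0}e^{ik\sigma}\int a_k(\theta)e^{ik\theta\zeta}\,d\theta,\qquad a_k\in C_0^\infty,\quad a_{-k}=\overline{a_k}.$$

Fix such a function, with error much smaller than $\kappa$. Put

$$P_k(t)=\chi(t)\,t\,\omega(t)e^{ik\sigma(t)},\qquad Q_\delta=\sum_k\int a_k(\theta)P_k(s+\theta w)\,d\theta.$$

We estimate $D_\delta=\Pi_\delta-Q_\delta$ in three regions. We choose first $L_2$ large, then $L_1$ large, and finally $\delta$ small.

(i) Suppose $|w|\ge L_2\,\omega(s^+)$. Then $\Pi_\delta=0$. Since $P_k'(s+\theta w)=w^{-1}\partial_\theta[P_k(s+\theta w)]$, integration by parts gives

$$|\nabla Q_\delta|\le C(1+|y|)\frac{\omega(s^+)+\delta|w|}{|w|}\le C(1+|y|)(L_2^{-1}+\delta).$$

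(ii) Suppose $s\ge L_1$ and $|\zeta|\le L_2$. For $\theta$ in the support of $a_k$,

$$P_k(s+\theta w)=s\omega e^{ik\sigma}\big(1+\theta\zeta(\delta+s^{-1})\big)(1+\delta\theta\zeta)^{1+ik/\delta}.$$

Thus $Q_\delta=s\omega[\widetilde Y+O(\delta+s^{-1})]$, and the error may be differentiated in $(\zeta,\sigma)$. We compare this with (5.4), using $\omega\partial_w=\partial_\zeta$ and $\omega\partial_s=\partial_\sigma-\delta\zeta\partial_\zeta$.

(iii) If $s\le-L_1$ and $|w|\le L_2$, then both functions vanish.

It follows that the part of the seminorm (4.3) of $D_\delta$ coming from outside a fixed ball is at most $\kappa/4$, for all small $\delta$.

Let $\phi\in C_0^\infty(\mathbb R^2)$, with $0\le\phi\le1$, equal $1$ on that ball. The function $D_0$ and its derivatives are $O(1+|y|)$, and $D_\delta\to D_0$ in $C^\infty_{\rm loc}$. Taking $\phi$ with sufficiently small derivatives, we obtain $|D_\delta-\phi D_0|_\delta\le\kappa/2$ for all small $\delta$.

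It remains to approximate $\phi D_0$. Cutting off its Fourier transform, we approximate it uniformly with four derivatives by a real $S$ with $\widehat S\in C_0^\infty(\{\xi_1\ne0\})$. The difference is a Schwartz function independent of $\delta$. We can therefore arrange that $|\phi D_0-S|_\delta\le\kappa/2$ for all small $\delta$. Fourier inversion gives $S=\mathcal RP_*$, where

$$P_*(\theta,t)=(2\pi)^{-2}\int|\xi|\,\widehat S(\xi,\theta\xi)e^{i\xi t}\,d\xi.$$

This function has compact support in $\theta$ and is a Schwartz function of $t$. Now $P=\sum a_kP_k+P_*$ satisfies (5.1)–(5.3). ∎

## 6. Construction of the nonlinearity

We now prove Theorem 2.1. Approximation alone is not enough, because (4.4) has to hold exactly. Steps 3 and 4 supply the necessary correction.

It suffices to show that every subsequence of $\{\Omega_j\}$ has a further subsequence along which the theorem holds with some $L$. We may thus pass to subsequences freely.

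**Step 1: the eigenfunctions.** Let $\psi_j^\pm$ be $L^2$-normalized eigenfunctions for $\lambda\pm\varepsilon$, and put

$$\varphi_{1j}=\frac{\psi_j^++\psi_j^-}{\sqrt2},\qquad \varphi_{2j}=\frac{\psi_j^+-\psi_j^-}{\sqrt2}.$$

We may assume that these converge, locally uniformly in $\Omega$, to an orthonormal basis $\varphi_1,\varphi_2$ of the double eigenspace. The rest of the spectrum of $\Omega_j$ stays a fixed distance from $\lambda$.

On $\Omega'=\{x\in\Omega:\varphi_1\ne0\}$, let $\theta(x)=\varphi_2/\varphi_1$. Every real number $c$ is the value of $\theta$ at a point where $\nabla\theta\ne0$. Indeed, the regular zeros of the eigenfunction $v=\varphi_2-c\varphi_1$ are dense in its zero set. If $\varphi_1$ vanished at all of them, it would be a first Dirichlet eigenfunction of a nodal domain of $v$. It would then be a multiple of $v$ there, and hence everywhere, which is impossible.

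A nonnegative bump function at such a point is pushed forward by $\theta$ to a smooth density that is positive near $c$. Dividing by these densities and using a locally finite partition of unity on $\mathbb R$, we obtain a smooth $\rho\ge0$ on $\Omega'$ such that

$$\int h(\theta(x))\,dm=\int_{\mathbb R}h(\theta)\,d\theta\quad(h\in C_c(\mathbb R)),\qquad dm=\rho\,dx.\tag{6.1}$$

Moreover, $\operatorname{supp}\rho\cap\{|\theta|\le\Lambda\}$ is compact in $\Omega'$ for every $\Lambda$.

The constants are chosen in the following order. We take $\kappa$ small and obtain $\Lambda$ from Lemma 5.1. We let $\mathcal K\subset\Omega'$ be a compact neighborhood of $\operatorname{supp}\rho\cap\{|\theta|\le\Lambda\}$. We then fix a small $\delta>0$ with $\delta\max_{\mathcal K}|\theta|\le1/4$, together with the corresponding $P$. Finally we let $j\to\infty$.

**Step 2: reduction to the plane.** We seek $f$ in the form

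$$f(x,t)=\lambda t-\varepsilon\frac{\rho(x)}{\varphi_1(x)}\,q\Big(x,\frac t{\varphi_1(x)}\Big),\qquad q=q_0+q_1,\quad q_0(x,\tau)=\partial_\tau P(\theta(x),\tau),\tag{6.2}$$

with $f=\lambda t$ off $\mathcal K$. The correction $q_1$ will vanish for $|\theta(x)|\ge1$. It will be Lipschitz in $\tau$, uniformly in $j$.

Let $R_j$ be the inverse of $-\Delta-\lambda$ on the orthogonal complement of $\varphi_{1j},\varphi_{2j}$, extended by zero on their span. These operators are uniformly bounded on $L^2(\Omega_j)$. By interior estimates they are uniformly bounded on $C(\mathcal K)$ as well, where we extend functions by zero and restrict the result. Put

$$\Theta_j=(\Theta_{1j},\Theta_{2j})=\frac{(\varphi_{1j},\varphi_{2j})}{\varphi_1},\qquad S_jh=-\frac{\varepsilon}{\varphi_1}R_j\Big(\frac{\rho h}{\varphi_1}\Big).$$

Then $\Theta_j\to(1,\theta)$ uniformly on $\mathcal K$, and $S_j\to0$ in operator norm on $C(\mathcal K)$.

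We apply the Lyapunov–Schmidt reduction. For large $j$ and each $y=(s,w)$, the contraction principle in $L^2$ gives a unique solution $u(y)$ of

$$u=s\varphi_{1j}+w\varphi_{2j}+R_j\big(f(\cdot,u)-\lambda u\big).$$

On $\mathcal K$, the function $v=u(y)/\varphi_1$ is the unique continuous solution of

$$v=y\cdot\Theta_j+S_jq(\cdot,v).\tag{6.3}$$

Every weak solution of the Dirichlet problem has the form $u(y)$, with $y$ a critical point of the $C^1$ function $\Psi_j(y)=G(u(y))/(2\varepsilon)$. The operator $-\Delta-\lambda$ sends $\varphi_{1j}$ to $\varepsilon\varphi_{2j}$ and $\varphi_{2j}$ to $\varepsilon\varphi_{1j}$. Hence

$$\nabla\Psi_j=(w,s)+\int q(x,v)\,\Theta_j\,dm.\tag{6.4}$$

We will choose $q_1$ so that Lemma 4.2 applies to $E=\Psi_j-\Phi_\delta$.

**Step 3: the correction in the limit.** First replace $\Theta_j$ by $(1,\theta)$ and $S_j$ by $0$. In this step $C$ is independent of $\kappa$ and $\delta$. Put $E_0=\Pi_\delta-\mathcal RP$.

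For $s\ge1$, the slope $\gamma'=\dot\zeta_0+\delta\zeta_0$ is periodic in $\sigma$. Fix $\theta_0\in(0,1/4]$, independent of $\delta$, with $\theta_0|\gamma'|\le1/2$. Let $h\in C_0^\infty(-\theta_0,\theta_0)$ be even and nonnegative, with integral $1$. Define

$$A_i(\sigma)=\int h^{(i)}(\theta)\frac{\theta^2}{1+\theta\gamma'}\,d\theta.$$

Integration by parts gives

$$A_2=2\int\frac{h\,d\theta}{(1+\theta\gamma')^3},\qquad A_3=6\gamma'\int\frac{h\,d\theta}{(1+\theta\gamma')^4}.$$

So $r=A_3/A_2$ is periodic and has the sign of $\gamma'$. By Lemma 4.1(c), it is not constant when $\delta=0$. Consequently,

$$\int_0^{2\pi}\dot r^2\,d\sigma\ge c>0\quad\text{for all small }\delta.\tag{6.5}$$

Let $e=(e_0,e_1,e_2)$, where

$$e_0=h,\qquad e_1=-h',\qquad e_2=(1+r\dot r)h''-\dot r\,h'''.$$

We prescribe the correction along the curve by $q_1(x,s+\theta\gamma(s))=\beta(\sigma)\cdot e(\sigma,\theta)$, where $\theta=\theta(x)$ and $\beta=(\beta_0,\beta_1,\beta_2)$. This is possible because $1+\theta\gamma'\ge1/2$ on the support of $e$. By (6.1) and (6.4), the conditions (4.4) become

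$$(\beta_0,\beta_1)=\nabla E_0(y(s)),\tag{6.6}$$

$$A_0\dot\beta_0-A_1\dot\beta_1+A_2(\dot\beta_2+\dot r^2\beta_2)=\omega\,\partial_w^2E_0(y(s)).\tag{6.7}$$

To obtain (6.7), we used $\partial_\tau q_1=\partial_\sigma(\beta\cdot e)/[\omega(1+\theta\gamma')]$ and the identity

$$\partial_\sigma[(1+r\dot r)\beta_2]-r\,\partial_\sigma[\dot r\beta_2]=\dot\beta_2+\dot r^2\beta_2.$$

Solve these equations for $s\ge1$, with $\beta_2=0$ at $s=1$. By (6.5), solutions of the homogeneous equation for $\beta_2$ decay exponentially in $\sigma$, uniformly in $\delta$. Since $s$ increases with $\sigma$, (5.3) gives

$$|\partial_\sigma^i\beta|\le C\kappa s,\qquad 0\le i\le3.$$

Now define $q_1^\infty(\theta,\tau)$ by

$$q_1^\infty(\theta,s+\theta\gamma(s))=\chi(s-1)\,\beta\cdot e\qquad(s\ge1,\ |\theta|\le\theta_0),$$

and let it vanish elsewhere. The cutoff has no effect on (6.6) and (6.7) for $s\ge2$. Let $P_1=\int_0^\tau q_1^\infty$. For $(s,w)\in\Sigma$ and $|\theta|\le\theta_0$, we have $s/2\le s+\theta w\le3s/2$. Therefore

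$$|\partial_\tau^iq_1^\infty|\le C\kappa\,\tau^+\omega(\tau^+)^{-i}\quad(i\le3),\qquad |\mathcal RP_1|_\delta\le C\kappa.\tag{6.8}$$

**Step 4: the correction for large $j$.** Now $\kappa$ and $\delta$ are fixed. In this step, $o(1)$ denotes a function that tends to zero as $j\to\infty$, together with each of its derivatives in the variables indicated, uniformly for $s\ge1$.

We will use the following uniformity. The maps $U\mapsto s^{-1}q_0(\cdot,sU)$ on $C(\mathcal K)$ have bounded derivatives of every order in $(\sigma,U)$, as long as $U$ is within $1/4$ of a function $1+\theta w/s$ with $(s,w)\in\Sigma$. For bounded $s$ this follows from smoothness. For large $s$ we have $U\ge1/4$, and it follows from (5.2).

Write $\beta=s\alpha$. For $|\alpha|\le1$, let $V(\sigma,\alpha)\in C(\mathcal K)$ be the solution of

$$V=y(s)\cdot\Theta_j+S_j\big[q_0(\cdot,V)+s\alpha\cdot e\big].\tag{6.9}$$

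The contraction principle and the uniformity just noted give $V/s=1+\theta\gamma/s+o(1)$ in the variables $(\sigma,\alpha)$. We seek a function $\alpha(\sigma)$ satisfying

$$\int\big[q_0(x,V)+s\alpha\cdot e\big]\Theta_j\,dm=\nabla\Pi_\delta(y(s)),\tag{6.10}$$

$$\int c\,\Theta_{2j}\,(I-S_jc)^{-1}\Theta_{2j}\,dm=\partial_w^2\Pi_\delta(y(s)).\tag{6.11}$$

Here $c$ denotes multiplication by

$$c=\partial_\tau q_0(x,V)+\frac{\partial_\sigma(s\alpha\cdot e)}{\dot V},$$

and $\dot V$ is the total derivative of $V(\sigma,\alpha(\sigma))$. The quotient is taken to be zero for $|\theta|\ge\theta_0$. For $|\theta|\le\theta_0$ and bounded $\dot\alpha$, its denominator is $\omega(1+\theta\gamma'+o(1))\ge\omega/4$.

In the limit, (6.10) and (6.11) reduce to (6.6) and (6.7). After division by $s$, equation (6.10) reads

$$(\alpha_0,\alpha_1)=s^{-1}\nabla E_0(y(s))+o(1).$$

For small $\kappa$ and large $j$, it determines $\alpha_0,\alpha_1$ as functions of $(\sigma,\alpha_2)$ on $|\alpha_2|\le1/2$. Substitute them into (6.11), and multiply by $\omega/(sA_2)$. The result is

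$$\dot\alpha_2+(\dot r^2+\omega/s)\alpha_2=k(\sigma)+o(1).\tag{6.12}$$

Here $k$ is the forcing term of the limit equation, and the error is a function of $(\sigma,\alpha_2,\dot\alpha_2)$, with $\dot\alpha_2$ in any fixed bounded interval.

We can solve (6.12) for $\dot\alpha_2$, which gives an equation of the same form with an error depending on $(\sigma,\alpha_2)$ only. Take $\alpha_2=0$ at $s=1$. The solution of the limit equation is $O(\kappa)$. By (6.5) and variation of constants, the solution of (6.12) stays within $o(1)$ of it. In particular, it exists for all $s\ge1$. The derivatives converge uniformly too, as one sees by differentiating the equation.

Replace $\alpha$ by $\chi(s-1)\alpha$, and let $V=V(s,x)$ be the corresponding solution of (6.9). For $|\theta(x)|\le\theta_0$ we have $\partial_sV\ge1/4$. We may therefore define

$$q_1(x,V(s,x))=s\alpha\cdot e(\sigma,\theta(x))\qquad(s\ge1),$$

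with $q_1=0$ elsewhere. The convergence established above gives, for every $i$,

$$\sup_{x,\tau}\,(1+|\tau|)^{i-1}\big|\partial_\tau^i[q_1(x,\tau)-q_1^\infty(\theta(x),\tau)]\big|\to0.\tag{6.13}$$

Hence $q$ is Lipschitz in $\tau$ uniformly in $j$, as required in Step 2. Interior regularity applied to (6.9) shows that $V$ is smooth in $(s,x)$ in the interior of $\mathcal K$. So the function $f$ in (6.2) is smooth.

**Step 5: conclusion.** By the definition of $q_1$, the function $V(s,\cdot)$ solves (6.3) at $y=y(s)$, and $c=\partial_\tau q(x,V)$. Differentiating (6.3) gives $v_w=(I-S_jc)^{-1}\Theta_{2j}$ there. In view of (6.4), equations (6.10) and (6.11) say precisely that $E=\Psi_j-\Phi_\delta$ satisfies (4.4).

Let $\Psi_\infty=sw+\mathcal RP+\mathcal RP_1$. We claim that $|\Psi_j-\Psi_\infty|_\delta\to0$. By (6.3),

$$\sup_{\mathcal K}|v-(s+\theta w)|/(1+|y|)\to0$$

uniformly in $y$. Together with (6.4) and (6.13), this controls the gradient term in (4.3). On $\Sigma$, the uniformity noted in Step 4 holds for $q$ as well as for $q_0$. Thus $v/s\to1+\theta w/s$, uniformly with all derivatives in $(\sigma,\zeta)$. This controls the remaining terms and proves the claim.

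By (5.3) and (6.8),

$$\limsup_{j\to\infty}|E|_\delta\le\kappa+C\kappa<\kappa_0$$

if $\kappa$ was chosen small. Lemma 4.2 shows that $\Psi_j$ has no critical point for large $j$. The Dirichlet problem therefore has no solution.

The first inequality in (2.1) follows from (5.2), (6.8) and (6.13). By (5.1), (6.8) and (6.13), for large $j$,

$$|2F-\lambda t^2|\le\varepsilon\big[C'_\kappa(1+|t|+\delta t^2)+C'\kappa(1+t^2)\big].$$

The constant $C'_\kappa$ is independent of $\delta$. The constant $C'$ is independent of both $\kappa$ and $\delta$, because $\rho q_1$ is supported over the fixed compact set $\operatorname{supp}\rho\cap\{|\theta|\le\theta_0\}$. Choosing $C'\kappa\le\eta/3$ and then $C'_\kappa\delta\le\eta/3$ gives the second inequality in (2.1). ∎

## 7. The existence proofs

*Proof of Theorem 3.1.* We first find solutions of $-u''=f(x,u)$, $u(0)=0$, with $u(\pi)\le0$ and with $u(\pi)\ge0$. To do so, we apply Struwe's monotonicity argument [11, 12] to a parameter in the boundary condition.

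On $X=\{u\in H^1(0,\pi):u(0)=0\}\times\mathbb R$, define

$$J_\tau(u,p)=G(u)-2p\,u(\pi)-d\,p|p|-\tau p^2,\qquad |\tau|<|d|,$$

where $d\ne0$ will be fixed below. A critical point satisfies

$$-u''=f(x,u),\qquad u'(\pi)=p,\qquad u(\pi)=-d|p|-\tau p.\tag{7.1}$$

In particular, $d\,u(\pi)\le0$.

Write $u=u_0+qx/\pi$ with $u_0\in H^1_0$. By (1.2), there is a $B>0$ such that

$$|G(u)-G(u_0)|\le\tfrac c2\|u_0\|^2+Bq^2+C.$$

Take $|d|=1/(4B)$, and put

$$N'=\{u_0\in N,\ p=Bq\},\qquad M'=\{u_0\in M,\ p=-Bq\}.$$

Then $X=N'\oplus M'$. By (1.4), uniformly in $\tau$,

$$J_\tau\le-\tfrac c2\|u_0\|^2-\tfrac B2q^2+C\ \text{ on }N',\qquad J_\tau\ge-C\ \text{ on }M'.$$

Let $D$ be a large ball about the origin in $N'$. Define $m(\tau)=\inf_\phi\max_DJ_\tau\circ\phi$, the infimum being over continuous maps $\phi:D\to X$ that fix $\partial D$. Each $\phi(D)$ meets $M'$, by degree theory. Thus $m(\tau)$ is finite and exceeds $\sup_{\partial D}J_\tau+1$. Since $m$ is nonincreasing, we may fix a $\tau$ at which it is differentiable. Write $m=m(\tau)$.

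There is a $C_1$ such that, for every small $h>0$, some admissible $\phi$ satisfies

$$J_\tau+hp^2=J_{\tau-h}\le m+C_1h\quad\text{on }\phi(D).$$

The points of $\phi(D)$ at which $J_\tau\ge m-h$ then lie in $S=\{p^2\le C_1+1\}$.

We claim that $J_\tau$ has a Palais–Smale sequence at level $m$ with $p$ bounded. If not, the quantitative deformation lemma [13, Lemma 2.3] provides a number $e\in(0,1/2)$ and a continuous map of $X$ with three properties: it does not increase $J_\tau$, it fixes $\{J_\tau<m-2e\}$, and it sends $S\cap\{J_\tau\le m+e\}$ into $\{J_\tau\le m-e\}$. Compose it with $\phi$, taking $C_1h\le e$. We obtain an admissible map on whose image $J_\tau\le m-\min(e,h)$. This contradicts the definition of $m$.

For the sequence $(u_k,p_k)$ just found, $u_k(\pi)$ is bounded, and

$$u_k'(x)=p_k+\int_x^\pi f(\xi,u_k(\xi))\,d\xi+r_k(x),\qquad \|r_k\|_2\to0.$$

Gronwall's inequality, applied from $x=\pi$, bounds $u_k$ in $H^1$. A subsequence converges uniformly to a solution of (7.1). Using both signs of $d$, we obtain the two solutions we wanted.

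Finally, let $\mathcal S\subset C^1[0,\pi]$ be the set of all solutions of the differential equation with $u(0)=0$. By (1.2), the map $u\mapsto u'(0)$ from $\mathcal S$ to $\mathbb R$ is proper and onto. Its fibers are connected, by Kneser's theorem for Carathéodory equations (cf. [14]). Hence $\mathcal S$ is connected, and the continuous function $u\mapsto u(\pi)$ vanishes somewhere on it. ∎

*Proof of Proposition 3.2.* Take a sequence (1.5) with $\psi=1$. If it is bounded in $L^2$, then it is bounded in $H^1_0$, and a subsequence converges to a solution.

Otherwise, we may assume that $\rho_k=\|u_k\|_2\to\infty$ and that $u_k/\rho_k\to v$ in $L^2$, with $\|v\|_2=1$. Along a further subsequence,

$$\frac{f(x,u_k)-\lambda u_k}{\rho_k}\rightharpoonup m_1v\ \text{ in }L^2,\qquad \frac{2F(x,u_k)-\lambda u_k^2}{\rho_k^2}\rightharpoonup m_2v^2\ \text{ in }L^1,$$

where $|m_1|\le L\varepsilon$ and $|m_2|\le\eta\varepsilon$. The limit satisfies $(-\Delta-\lambda)v=m_1v$.

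Since $\int H(x,u_k)\,dx=\frac12(G'(u_k),u_k)-G(u_k)=o(\rho_k)$, we have $\int(m_2-m_1)v^2=0$. The one-sided bound on $H$ then gives $\int|m_2-m_1|v^2\le2\nu\varepsilon$. As $\lambda$ is at distance $\varepsilon$ from the spectrum,

$$\varepsilon\le\|m_1v\|_2\le\eta\varepsilon+\varepsilon\sqrt{2\nu(L+\eta)}<\varepsilon,$$

which is impossible. ∎

## References

[1] M. Schechter, "The use of Cerami sequences in critical point theory," *Abstract and Applied Analysis*, vol. 2007, Article ID 58948, 28 pages, 2007.

[2] A. Hammerstein, "Nichtlineare Integralgleichungen nebst Anwendungen," *Acta Mathematica*, vol. 54, pp. 117–176, 1930.

[3] C. L. Dolph, "Nonlinear integral equations of the Hammerstein type," *Transactions of the American Mathematical Society*, vol. 66, pp. 289–307, 1949.

[4] D. G. Costa and A. S. Oliveira, "Existence of solution for a class of semilinear elliptic problems at double resonance," *Boletim da Sociedade Brasileira de Matemática*, vol. 19, pp. 21–37, 1988.

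[5] D. G. Costa and C. A. Magalhães, "Variational elliptic problems which are nonquadratic at infinity," *Nonlinear Analysis*, vol. 23, pp. 1401–1412, 1994.

[6] A. Fonda, "On the existence of periodic solutions for scalar second order differential equations when only the asymptotic behaviour of the potential is known," *Proceedings of the American Mathematical Society*, vol. 119, pp. 439–445, 1993.

[7] A. Sfecci, "Double resonance in Sturm–Liouville planar boundary value problems," arXiv:1810.10210, 2018.

[8] P. Korman, "Necessary and sufficient condition for existence at resonance for eigenvalues of multiplicity two," arXiv:2601.06623, 2026.

[9] S. A. Broughton, "Milnor numbers and the topology of polynomial hypersurfaces," *Inventiones Mathematicae*, vol. 92, pp. 217–241, 1988.

[10] F. John, *Plane Waves and Spherical Means Applied to Partial Differential Equations*, Interscience, New York, 1955.

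[11] M. Struwe, "The existence of surfaces of constant mean curvature with free boundaries," *Acta Mathematica*, vol. 160, pp. 19–64, 1988.

[12] L. Jeanjean, "On the existence of bounded Palais–Smale sequences and application to a Landesman–Lazer-type problem set on $\mathbb R^N$," *Proceedings of the Royal Society of Edinburgh, Section A*, vol. 129, pp. 787–809, 1999.

[13] M. Willem, *Minimax Theorems*, Birkhäuser, Boston, 1996.

[14] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, Dordrecht, 1988.
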